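# Cutoff and the origin of the logarithm in lifted Markov chains for lattice hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mixing time of the lifted forward Metropolis algorithm (with swaps) for $N$ hard spheres on a ring of $L$ lattice sites, at fixed density and up to rotations. The chain length, taken modulo one turn of the ring, may follow any limiting distribution whose density has bounded variation and is bounded away from zero. For both the random and the sequential choice of the active sphere, we prove that the worst-case total variation distance falls from one to zero at $(N\log N)/\Gamma$ chains, and we compute $\Gamma$. It is the smaller of the extinction rate of clusters and twice the damping rate of the slowest density wave. Clusters survive through a branching mechanism, which keeps the logarithm in the sequential algorithm although no coupons remain to be collected. The continuum algorithm with finite steps is not treated.

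## Lifting, restarts, mixing, cutoff

A Monte Carlo algorithm yields a first sample once its distribution is close to equilibrium in total variation distance (TVD). Many Markov chains reach this point abruptly, within a time window much shorter than the mixing time. For a chain with such a *cutoff*, the mixing time has a well-defined prefactor, and algorithms with the same scaling can be compared and tuned.

Hard spheres on a ring are the standard test of what can be gained by giving up detailed balance. On the lattice, at fixed density, the reversible exclusion process has a cutoff after order $N^3\log N$ moves [1]. The totally asymmetric process mixes in order $N^{5/2}$ moves, without cutoff [2]. Kapfer and Krauth [3] found numerically that order $N^2\log N$ moves suffice if the forward dynamics is lifted and restarted after chains of order $N$ moves.

Lei and Krauth [4] proved this scaling in the limit of infinitesimal steps, that is, for event-chain Monte Carlo (ECMC) [5], with chains uniform over one turn of the ring. Label swaps then make the spheres independent, and the logarithm is that of the coupon collector. Activating the spheres in sequence removes it, yet it reappeared in their simulations with finite steps. They asked where it comes from, how their results extend to the discrete algorithms and their lattice versions, and what role the chain-length distribution plays there.

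Later work has treated a lattice variant without restarts [6,7] and $L^2$ relaxation of lifted processes [8]. The results closest to ours concern card shuffling, which corresponds to a lattice without vacancies and to uniform chain lengths. The random-to-random shuffle has a cutoff [9,10]. Its sequential version mixes in order $N\log N$ steps [11]. Transcendental equations for the rates of sequential shuffles occur in [11,12]. These analyses rely on uniformly chosen positions.

In the present paper, we answer the three questions for the lattice model. We prove cutoff, with an explicit constant, for random and sequential restarts and for all chain-length distributions that satisfy eq. (1) below. The proof follows ancestral lines backward in time, in the spirit of information percolation [13], and bounds the entropy that they carry. It also borrows the Markovian projection of a process [14], forward and backward martingales [15], and lower bounds from approximate eigenfunctions [16].

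## Lattice hard spheres, random and sequential restarts

We place $N$ labeled spheres on a ring of $L$ sites, with $N/L\to p\in(0,1)$. In one move, the active sphere advances by one site if that site is vacant. Otherwise it swaps its label with the blocking sphere. Either way, the active label changes places with the next item, sphere or vacancy.

A *chain* consists of $l$ moves, with $l$ sampled independently for each chain. The active label of chain $t$ is either uniform (*random restarts*) or equal to $t$ modulo $N$ (*sequential restarts*). Time is counted in chains, and $N$ chains form a *round*.

We number the $M=L-N$ vacancies in their cyclic order, which never changes. The state is then a cyclic word $X$ of spheres and vacancies. Deleting sphere $i$ leaves a word $R^i$ with $L-1$ *slots*, one directly after each item, which we number starting from vacancy $0$. A chain moves the active sphere from slot $\xi$ to slot $\xi+l$ modulo $L-1$. The uniform distribution $\pi$ on words is therefore invariant.

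Let $w(j)=(L-1)\,\mathbb P(l\equiv j \bmod L-1)$. We assume, with constants independent of $L$, that

$$w\ge c_0>0,\qquad \sum_j|w(j+1)-w(j)|\le C_0,\qquad q_{k,L}:=\mathbb E\,e^{2\pi \mathrm i kl/(L-1)}\to q_k\quad(k\ge1).\tag{1}$$

This covers geometric and Gaussian chain lengths on the scale $L$, as well as uniform ones that span at least one turn. It implies that $w$ is bounded and that $|q_{k,L}|\le\min(1-c_0,C/|k|)$ for $0<|k|\le L/2$.

We define a cluster rate $\kappa_0$ and a wave rate $\lambda$. For random restarts,

$$\kappa_0=1-p,\qquad \lambda=(1-p)\inf_{k\ge1}(1-\operatorname{Re}q_k).\tag{2}$$

For sequential restarts, $\kappa_0$ is the positive solution of $p(e^{\kappa}-1)=\kappa$. The rate $\lambda$ is the infimum of $\operatorname{Re}z$ over all $k\ge1$ and all complex solutions of

$$q_ke^{z}+p(1-q_k)\frac{e^z-1}{z}=1.\tag{3}$$

Let $\mathrm{TVD}(t)$ be the distance to equilibrium, after $t$ chains, of the unlabeled configuration taken up to rotations, maximized over initial words. By the Markov property and relabeling, it does not increase with $t$.

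**Theorem.** *Assume eq. (1), and let $\Gamma=\min(\kappa_0,2\lambda)$. For either restart rule, $\Gamma>0$, and for every $\epsilon\in(0,1)$, as $N\to\infty$,*

$$\mathrm{TVD}\Big((1-\epsilon)\frac{N\log N}{\Gamma}\Big)\to1,\qquad \mathrm{TVD}\Big((1+\epsilon)\frac{N\log N}{\Gamma}\Big)\to0 .$$

For a mean chain length of order $L$, this corresponds to order $N^2\log N$ moves.

We first check that $\lambda>0$ in the sequential case. No solution of eq. (3) has $e^z=1$. Dividing by $e^z-1$ and expanding $\coth(z/2)$ turns the equation into

$$\frac{1-p}{z}+\sum_{n\ne0}\frac1{z-2\pi \mathrm i n}=\frac{1+q_k}{2(1-q_k)} .$$

The right side has positive real part, so $\operatorname{Re}z>0$. Each half-plane $\operatorname{Re}z\le\lambda'<-\log|q_k|$ contains only finitely many solutions. For large $k$ there are none with $\operatorname{Re}z\le\kappa_0/2$, since $q_k\to0$. Hence $\lambda>0$. By Rouché's theorem, there are also solutions close to the distant zeros of $1-q_ke^z$, so that

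$$|q_k|\le e^{-\lambda}\qquad\text{(sequential restarts).}\tag{4}$$

Below, $N$ is large and all times are at most $\log^2N$ rounds. The constants $c$, $C$ and those implied by $\lesssim$ do not depend on $N$. We write $\tau_{st}$ for the number of rounds between times $s$ and $t$.

One argument needs *lazy* random restarts, where each chain is skipped with probability $1/2$ and a round lasts $2N$ time units. Lemmas 1, 2 and 4 and Proposition 3 include this case.

Let $y_i$ be the index of the last vacancy before sphere $i$, divided by $M$. A chain changes only the coordinate $y_i$ of its active sphere. The $n_y$ spheres with coordinate $y$ form a *cluster*. Under $\pi$, the $n_y$ are independent geometric variables of mean $N/M$, conditioned on having sum $N$. This event has probability at least $cN^{-1/2}$.

## Entropy, an auxiliary Markov chain

Let $f_t$ be the density of $X_t$ with respect to $\pi$, and let $H(t)=\mathbb E\log f_t(X_t)$ be the relative entropy. We call the initial distribution *bounded* if $f_0\le e^{CN}$.

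For the upper bound, we may assume this. With random restarts, a uniform permutation of the initial labels does not affect the unlabeled configuration, and it gives $f_0\le2^L$.

With sequential restarts, we wait for one round. If the old copy of each sphere is kept in the word, then the sequence of chosen slots can be read off from the way in which old and new copies interleave. At most $4^N$ sequences thus lead from one given word to another. Each has probability at most $(\max w/(L-1))^N$, so that $f_N\le(4\max w)^N$.

We also use a standard truncation. The event $\log f>A$ has probability at most $(H+1)/A$. If this is small, conditioning on its complement changes the distribution little in TVD and gives a density at most $2e^A$. Upper bounds on the density persist in time.

Let $i_t$ be the active label of chain $t$, and write $\langle\cdot\rangle$ for the uniform average over slots. Let $\psi_t$ be the conditional density of the slot of $i_t$ before the chain, given only $i_t$ and $R^{i_t}$. After the chain, this density is $r_t=w*\psi_t$, with $c_0\le r_t\le C$. For a skipped chain, we set $\psi_t=r_t=1$. Define

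$$d_t=\mathbb E\langle\psi_t\log\psi_t\rangle,\qquad e_t=\mathbb E\langle(r_t-1)^2\rangle,\qquad \varepsilon_t=\max|r_t-1| .$$

Since $w\ge c_0$, convexity gives $\langle r\log r\rangle\le(1-c_0)\langle\psi\log\psi\rangle$. The chain rule for entropy and Pinsker's inequality then yield

$$e_t\le\mathbb E\varepsilon_t^2\lesssim\mathbb E\langle|\psi_t-1|\rangle^2\lesssim d_t\lesssim H(t-1)-H(t).\tag{5}$$

We write $H_n$ for the entropy after round $n$, and $\mathcal E_n$ for the sum of $e_t$ over that round.

The *auxiliary chain* deletes sphere $i_t$ and reinserts it in a slot $\xi_t$ drawn with density $r_t$, without looking at its old slot $\xi_t^-$. By induction, it has the same distribution as the original chain at every fixed time. Its insertions are nearly uniform along almost every trajectory.

**Lemma 1.** *For a bounded initial distribution, the auxiliary chain satisfies $\sum_{t\le T}\varepsilon_t^2\le CN$ with probability at least $1-3e^{-N}$.*

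*Proof.* Let $g_t(i,\cdot)$ be the density of $X_t$ given $i_t=i$, and let $b_t=g_t(i_t,X_t)/f_t(X_t)$. A chain leaves $R^{i_t}$ unchanged, so

$$f_{t-1}(X_{t-1})/f_t(X_t)=b_t\,\psi_t(\xi_t^-)/r_t(\xi_t).$$

For small $s>0$, put

$$U=\prod_{t\le T}\frac{r_t(\xi_t)^s}{\langle r_t^{1+s}\rangle},\qquad V=\prod_{t\le T}\frac{\big(b_t\psi_t(\xi_t^-)\big)^{-s}}{\langle\psi_t^{1-s}\rangle}.$$

Conditioning forward in time gives $\mathbb EU=1$. Backward in time, given $X_t$, the label $i_t$ has its prior distribution weighted by $b_t$, and then $\xi^-_t$ has density $\psi_t$. Jensen's inequality gives $\mathbb EV\le1$. Also, $\mathbb E[1/f_T(X_T)]\le1$. Outside an event of probability $3e^{-N}$, therefore,

$$\prod_{t\le T}\frac1{\langle r_t^{1+s}\rangle\langle\psi_t^{1-s}\rangle}=UV\Big(\frac{f_0(X_0)}{f_T(X_T)}\Big)^s\le e^{CN}.$$

Let $J=1-\langle\psi^{1-s}\rangle$. Comparing second derivatives on $[c_0,C]$, and then using $w\ge c_0$ and concavity,

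$$\langle r^{1+s}\rangle-1\le(1+Cs)\big(1-\langle r^{1-s}\rangle\big)\le(1+Cs)(1-c_0)J .$$

For small fixed $s$, this gives $\langle r^{1+s}\rangle\langle\psi^{1-s}\rangle\le1-cJ$, so that $\sum_tJ_t\le CN$. Finally,

$$J\gtrsim\big\langle(\psi-1)^2/(\psi+1)\big\rangle\gtrsim\langle|\psi-1|\rangle^2\gtrsim\varepsilon^2 .\qquad\square$$

## From the coupon collector to genealogies

Each chain ends one *life* of the active sphere and begins another. The *parent* of the new life is the item directly after which it is inserted. This is either a vacancy or the current life of another sphere. The lives present at time $0$ have no parent, and a life counts among its own descendants.

For uniform insertions, the parent is a sphere with probability close to $p$, and the new life inherits its coordinate $y$. With random restarts, this is a Moran model with mutation [17]. Memory of the initial state thus persists after every sphere has been active.

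In this section, we modify the auxiliary chain by using uniform insertions from the first chain at which $\sum\varepsilon_t^2$ would exceed the bound of Lemma 1. This changes its distribution by at most $3e^{-N}$ in TVD. As there are at most $L^N$ words, the entropy changes by at most $e^{-N/2}$, which is negligible below. By the Cauchy–Schwarz inequality, we now always have

$$\frac1N\sum_{s<u\le t}\varepsilon_u\le C\sqrt{\tau_{st}}.\tag{6}$$

**Lemma 2.** *For $\kappa<\kappa_0$, there is $\gamma>0$ with the following property. Take a life present at time $s$, and give weight $(1+\gamma)^g$ to its descendants of generation $g$ along lines born after time $s$. Conditionally on the past, the expected total weight alive at time $t$ is at most $Ce^{-\kappa\tau_{st}}$. The same holds for uniform insertions.*

*Proof.* Fix $\kappa'\in(\kappa,\kappa_0)$, and let $p'=(1+2\gamma)p$. Given $i_u$, every surviving life has a child at time $u$ with probability at most $(1+\varepsilon_u)/(L-1)$.

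For random restarts, let $V_t$ be the total weight. Each life ends at rate one per round, and we choose $\gamma$ so that $1-p'\ge\kappa'$.

For sequential restarts, each life lasts exactly one round. We define $V_t$ by multiplying the weight of a life of age $a\in[0,1]$ by

$$v(a)=\gamma e^{\kappa'(1-a)}+p'\int_a^1e^{\kappa'(x-a)}\,\mathrm dx .$$

Then $v'=-\kappa'v-p'$ and $v\ge\gamma$. For small $\gamma$ we have $v(0)\le1$, so that the term $-p'$ compensates the births due to uniform insertions.

In both cases, $V_t\exp(\kappa'\tau_{st}-CN^{-1}\sum_{s<u\le t}\varepsilon_u)$ is a supermartingale. Equation (6) completes the proof. $\square$

**Proposition 3.** *For a bounded initial distribution and $0<\kappa<\kappa_0$,*

$$H_n\lesssim\sum_{j=1}^ne^{-\kappa(n-j)}\mathcal E_j+N\log N\,e^{-\kappa n}.\tag{7}$$

*Proof.* Let $T$ be the end of round $n$. Reveal the parents of the lives present at time $T$, then their parents, and so on. Let $S$ be the set of chains whose choice $\xi_t$ is revealed, and let $S_0$ be the set of initial lives that are reached.

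Fix $X_0$ and the sequence of active labels. A possible outcome $\mathcal C$ of this exploration is an event that prescribes $\xi_t$ for $t\in S$, and nothing else. Summing successively over the other choices gives

$$\mathbb E\Big[1_{\mathcal C}\prod_{t\in S}r_t(\xi_t)^{-1}\Big]=(L-1)^{-|S|}.$$

By Jensen's inequality,

$$\log\big(\mathbb P(\mathcal C)(L-1)^{|S|}\big)\le\mathbb E\Big[\sum_{t\in S}\log r_t(\xi_t)\,\Big|\,\mathcal C\Big].$$

The word $X_T$ is determined by $\mathcal C$ and by the restriction of $X_0$ to the vacancies and to $S_0$. Compare with uniform insertions started from $\pi$, for which $X_T$ has distribution $\pi$. There, $\mathcal C$ has probability $(L-1)^{-|S|}$, and the restricted initial word has probability at least $L^{-|S_0|}$. Data processing and convexity of the entropy give

$$H(T)\le\mathbb E\sum_{s\in S}\log r_s(\xi_s)+\log L\;\mathbb E|S_0|.\tag{8}$$

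By Lemma 2, the last term is at most $CN\log N e^{-\kappa n}$.

The summands in eq. (8) are of first order in $r_s-1$. We show that their mean is of second order. For a set $D$ of labels, let $\phi_t(D)$ be the probability, under uniform insertions, that their lives at time $t$ leave a descendant at time $T$ along lines born after $t$. This function is monotone and subadditive in $D$, and $\phi_t(\{i\})\lesssim e^{-\kappa\tau_{tT}}$.

Let $D_t$ be the set of labels that descend, at time $t$, from the life born at time $s$. Then $\phi_T(D_T)=1_{s\in S}$, and $\phi_t(D_t)$ would be a martingale under uniform insertions. In the auxiliary chain, given $i_t$, it acquires the extra drift

$$\big[\phi_t(D_{t-1}\cup\{i_t\})-\phi_t(D_{t-1}\setminus\{i_t\})\big]\sum_{j\in D_{t-1}\setminus\{i_t\}}\frac{r_t(j)-1}{L-1},$$

where $r_t(j)$ refers to the slot after sphere $j$. The bracket lies between $0$ and $Ce^{-\kappa\tau_{tT}}$.

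Multiply this decomposition of $1_{s\in S}$ by $\log r_s(\xi_s)$, take expectations, and sum over $s$. Since $0\le\langle r\log r\rangle\le\langle(r-1)^2\rangle$, we find

$$\mathbb E\sum_{s\in S}\log r_s(\xi_s)\lesssim\sum_{t\le T}e^{-\kappa\tau_{tT}}\Big(e_t+\frac1N\,\mathbb E\sum_{j\ne i_t}|r_t(j)-1|\,\Theta_{t-1}(j)\Big).$$

Here $\Theta_t(j)$ is the sum of $|\log r_s(\xi_s)|$ over the births on the ancestral line of sphere $j$.

We bound each product by the sum of the squares of its factors. Next, we use $(\sum_gx_g)^2\lesssim\sum_g(1+\gamma)^gx_g^2$ along each ancestral line. Together with Lemma 2 and $\mathbb E\log^2r_s(\xi_s)\lesssim e_s$, this gives

$$\mathbb E\sum_j\Theta_t(j)^2\lesssim\sum_{s\le t}e^{-\kappa\tau_{st}}e_s .$$

The first term of eq. (8) is thus at most $C\sum_s(1+\tau_{sT})e^{-\kappa\tau_{sT}}e_s$. Starting from a slightly larger $\kappa$ absorbs the factor $1+\tau_{sT}$. $\square$

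Proposition 3 already implies exponential decay at some rate. Put

$$G_n=\sum_{j=1}^ne^{-\kappa(n-j)}(H_{j-1}-H_j)+N\log N\,e^{-\kappa n}.$$

Equations (5) and (7) give $H_n\lesssim G_n$, while $H_n+G_n=H_{n-1}+e^{-\kappa}G_{n-1}$. The sum $H_n+G_n$ therefore contracts by a fixed factor in each round, and

$$H_n\lesssim e^{-c(n-n_0)}G_{n_0}\qquad(n\ge n_0).\tag{9}$$

To obtain the sharp rate, we need a bound on $\mathcal E_n$ that does not come from eq. (5).

## Density waves, tagged spheres

We describe the large-scale state by

$$m_k=\frac1N\sum_je^{2\pi \mathrm i ky_j},\qquad \Delta=\frac1N+\sup_y\Big|\frac1N\sum_j\sigma(y-y_j)\Big|,$$

where $\sigma(x)=\frac12-(x\bmod1)$. Thus $\Delta$ controls the deviation of the empirical distribution function of the $y_j$ from the uniform one. In particular, $|m_k|\lesssim k\Delta$ and $\max_y n_y\le2N\Delta$. Also, a sphere in slot $\xi$ has coordinate $y=\xi/(L-1)+O(\Delta)$.

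Let $Z_K$ be defined like $\Delta$, with the Fourier modes $|k|\le K$ removed from $\sigma$. What remains of $\sigma$ is uniformly bounded and has mean square $O(1/K)$. For fixed $K$, Bernstein's inequality for the geometric variables $n_y$ and a union bound over $y$ give

$$\pi(\Delta>x)\lesssim N^2e^{-cNx^2},\qquad \pi(Z_K>x)\lesssim N^2e^{-cN\min(Kx^2,x)}.\tag{10}$$

The entropy inequality $\mathbb Eg\le H+\log\mathbb E_\pi e^g$ then shows, for any distribution of relative entropy $H$, that

$$\mathbb E\Delta^2+\mathbb E\min(KZ_K^2,Z_K)+\frac1N\mathbb E\sum_yn_y1_{n_y>C\log N}\lesssim\frac{H+\log N}N ,\tag{11}$$

with a constant independent of $K$. For the last term, we used an exponential moment of the geometric variables.

Fix $k$, and write $z_j=e^{2\pi \mathrm i ky_j}$, $q=q_{k,L}$ and $b=(1-q)N/L$. We return to the original chain. If sphere $i$ is active, we define $\chi$ through the mean of its new value,

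$$\mathbb E[z_i'\mid X]=qz_i+bm_k+\chi .\tag{12}$$

Since slots and coordinates agree up to $O(\Delta)$, we have $|\chi|\lesssim\Delta$.

If the slot of $i$ is uniform given $R^i$, then $z_i$ and $z_i'$ both have mean $(N/L)m_k+O(1/N)$, because the vacancies contribute zero. The uniform average of $\chi$ is therefore $O(1/N)$, and

$$\big|\mathbb E[\chi\mid R^i]\big|\lesssim\Delta\langle|\psi-1|\rangle+1/N .\tag{13}$$

Here $\Delta$ may be evaluated for any position of sphere $i$, as this changes it by at most a constant factor.

To follow the mode up to a time $T$, set $a_T(j)=1$ and

$$a_{t-1}(j)=a_t(j)+\mathbb E\big[a_t(i_t)\big((q-1)1_{j=i_t}+b/N\big)\big],\qquad Y_t=\frac1N\sum_ja_t(j)z_j(t).$$

The expectation is over the active label, and skipped chains contribute zero. Then $Y_T=m_k(T)$, and $Y_t$ would be a martingale if $\chi$ vanished.

**Lemma 4.** *Let $0<\lambda'<\lambda$ and $A_t=e^{-\lambda'\tau_{tT}}$. Then $|a_t(j)|\lesssim A_t$. For every real function $\varphi$ on $\mathbb C$ with bounded second derivatives,*

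$$\mathbb E\varphi(Y_t)-\mathbb E\varphi(Y_{t-1})\lesssim\frac{A_t}N\,\mathbb E\Big[|\nabla\varphi(Y_{t-1})|\Big(\Delta\langle|\psi_t-1|\rangle+\frac1N\Big)\Big]+\frac{A_t^2}{N^2}\|\nabla^2\varphi\|_\infty .\tag{14}$$

*Proof.* For random restarts, all weights are equal. Each chain multiplies them by $1+(q-1)(1-N/L)/N$, with the increment halved in the lazy case. This gives the rate in eq. (2).

For sequential restarts, $\alpha_u=a_{T-u}(i_{T-u})$ satisfies

$$\alpha_u=1_{u<N}+q\alpha_{u-N}+\frac bN\sum_{j=1}^N\alpha_{u-j},$$

with $\alpha_u=0$ for $u<0$. Its generating function is $(1+x+\dots+x^{N-1})/P(x)$, where

$$P(x)=1-qx^N-\frac bN\sum_{j=1}^Nx^j .$$

Put $x=e^{z/N}$ with $|\operatorname{Im}z|\le\pi N$. For $\operatorname{Re}z\le\lambda'$, both $P$ and $1-qx^N$ stay away from zero. This follows from eq. (4) and, for bounded $z$, from convergence to eq. (3).

On the circle $z=\lambda'+\mathrm i\omega$, the generating function of $\alpha_u-q^{\lfloor u/N\rfloor}$ is therefore $O(N/(1+\omega^2))$. Cauchy's formula gives $|\alpha_u|\lesssim e^{-\lambda'u/N}$. Every other weight $a_t(j)$ has the form of the right side of the recursion, with a shorter sum, and obeys the same bound.

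For eq. (14), expand $\varphi$ to second order, using $|Y_t-Y_{t-1}|\lesssim A_t/N$. The first-order term is the mean of $\nabla\varphi(Y_{t-1})\cdot a_t(i_t)\chi/N$. Removing sphere $i_t$ from $Y_{t-1}$ makes the gradient a function of $R^{i_t}$, at the cost of another second-order term. Equation (13) then applies. $\square$

The quantity $e_t$ involves the position of one sphere conditioned on all the others. We must therefore bound how quickly the other spheres acquire information about a tagged one. For a function $g$ of $y$ with values in the unit ball of a Hilbert space, put

$$F(i,g)^2=\mathbb E\big|\mathbb E[g(y_i)\mid R^i]\big|^2,\qquad \Phi(i)=\mathbb E\sum_\xi\mathbb P(\text{$i$ is in slot }\xi\mid R^i)^2 .$$

**Lemma 5.** *For any distribution of the word, a chain of sphere $j\ne i$ increases $F(i,g)^2$ by at most $C(\Phi(i)+\Phi(j))/N$.*

*Proof.* Condition on the word with both spheres deleted. In this word, let $s$ be the slot of $i$, and let $x$ and $x'$ be the old and new slots of $j$. Subtract from $g$ its conditional mean, which contributes equally to $F^2$ before and after the chain.

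Unless $x'=s$, the chain length is $x'-x$ or $x'-x+1$, according to whether $j$ passes $i$. The transition probabilities from $x$ to $x'$ therefore differ from those of a kernel $\mathsf K(x,x')\propto w(x'-x)$, which does not depend on $s$, by at most

$$C\big(v(x'-x)+1_{x'=s}\big)/N .$$

Here $v(l)=|w(l+1)-w(l)|+1/N$ has bounded sum.

Let $\mu$ and $\nu$ be the conditional distributions of $x$ and $s$. Let $h(x)=\mu(x)\,\mathbb E[g\mid x]$, so that $\sum h=0$ and $|h|\le2\mu$. We must compare $\sum|h|^2/\mu$ with the same sum for the new quantities $h'$ and $\mu'$.

Put $h_0=h\mathsf K$ and $\mu_0=\mu\mathsf K$. Then $h'-h_0$ and $\mu'-\mu_0$ are pointwise $O(\rho)$, where $\rho=(\mu*v+\nu)/N$ and the convolution is an ordinary sum. Moreover $\mu_0,\mu'\gtrsim1/N$. For every fixed $c>0$, it follows that

$$\frac{|h'|^2}{\mu'}\le\frac{|h_0|^2}{\mu_0}+C\frac{|h_0|}{\mu_0}\rho+CN\rho^2\le(1+c)\frac{|h_0|^2}{\mu_0}+C'N\rho^2 .$$

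A fixed fraction $c$ of $\mathsf K$ is the uniform kernel, which annihilates $h$. Joint convexity thus gives $\sum|h_0|^2/\mu_0\le(1-c)\sum|h|^2/\mu$. The increase is therefore at most

$$C'N\sum\rho^2\lesssim\frac1N\Big(\sum\mu^2+\sum\nu^2\Big).$$

By Jensen's inequality, the means of the last two sums are at most $2\Phi(j)$ and $2\Phi(i)$. $\square$

**Proposition 6.** *Let $0<\theta<\Gamma$, and suppose that $f_0\le\exp(N^{1-\delta})$ for some fixed $\delta\in(0,1)$. For either restart rule,*

$$H_n\lesssim\log N\,(Ne^{-\theta n}+1).\tag{15}$$

*Proof.* We first treat sequential restarts and lazy random restarts. For a quantity $u$ that depends on time, let $[u]$ be the maximum of $u/(e^{-\theta n}+1/N)$, where $n$ is the current round. Shifts by a bounded number of rounds, and convolution with $e^{-\theta'n}$ for $\theta'>\theta$, increase $[u]$ by at most a constant factor. Put $\mathcal H=[H/N]$. We must show that $\mathcal H\lesssim\log N$.

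*Density waves.* Let $\eta=N^{-\delta/3}$. By eq. (10), $\Delta\le\eta$ at all times, except with a probability smaller than every power of $N$. We absorb this exception in the terms of order $1/N$.

Apply Lemma 4 with $\varphi=|\cdot|^2$ and $2\lambda'>\theta$. Summing over time and solving the quadratic inequality for $\max_t\mathbb E|Y_t|^2$ gives

$$\big(\mathbb E|m_k(T)|^2\big)^{1/2}\lesssim A_0+N^{-1/2}+\frac\eta N\sum_{t\le T}A_t\sqrt{d_t}.$$

By eq. (5), $[\mathbb E|m_k|^2]\lesssim1+\eta^2\mathcal H$ for each fixed $k$.

For fixed $K$, we have $\Delta\le Z_K+\sum_{k=1}^K|m_k|$. If $\Delta\le\eta$, then $KZ_K\le1$. Equation (11) thus bounds $[\mathbb EZ_K^2]$ by $C(\mathcal H+\log N)/K$. As $K$ is arbitrary,

$$[\mathbb E\Delta^2]\le\log N+o(1)\,\mathcal H .\tag{16}$$

*Information about a tagged sphere.* Let $\psi$ be the conditional density of the slot of sphere $i$. Separating the slots with $\psi>\log N$ gives

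$$\Phi(i)\lesssim\frac{\log N}N+\frac{\mathbb E\langle\psi\log\psi\rangle}{\log\log N}.\tag{17}$$

Let $I$ be the sum of the increments in Lemma 5 over one round. We claim that

$$[I]\lesssim\log N+o(1)\,\mathcal H .\tag{18}$$

For lazy random restarts, we average $I$ and $F^2$ over the tagged label. The claim then follows from eqs. (17) and (5).

For sequential restarts, we take the round between two successive chains of sphere $i$. Equations (17) and (5) again handle the terms $\Phi(j)$ of the active spheres. For the terms $\Phi(i)$, let $g(y)$ be the $y$th unit vector, so that $\Phi(i)\le F(i,g)^2$. Just after a chain of $i$, eq. (11) and $\max n_y\le2\eta N$ give

$$F(i,g)^2\lesssim\frac1{N^2}\,\mathbb E\sum_y(1+n_y)^2\lesssim\frac{\log N+\eta H}N .$$

Lemma 5 and Gronwall's inequality extend this bound over the following round, up to the terms $\Phi(j)$ already estimated. This proves eq. (18).

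Now let $F_k=F(i,e^{2\pi \mathrm i ky})$. By eq. (12), a chain of sphere $i$ multiplies $\mathbb E[z_i\mid R^i]$ by $q$, up to an error $O(\Delta)$. For sequential restarts, one round therefore takes $F_k$ to at most

$$|q|F_k+\sqrt I+C(\mathbb E\Delta^2)^{1/2},$$

and $|q|^2$ stays below $e^{-\theta}$ by eq. (4).

For lazy restarts, we reveal which other sphere was active, if any, but do not distinguish a chain of $i$ from a skipped chain. On the union of these two events, of probability $(N+1)/(2N)$, the conditional mean is multiplied by $1+(q-1)/(N+1)$, up to $O(\Delta/N)$. Hence $F_k^2$ decays at the rate $2(1-\operatorname{Re}q_k)+o(1)>\theta$ per round, with sources $I$ and $CF_k(\mathbb E\Delta^2)^{1/2}$.

In both cases, eqs. (16) and (18) imply

$$[F_k^2]\lesssim\log N+o(1)\,\mathcal H .\tag{19}$$

*Closing the estimates.* By Parseval's identity, $e_t=\mathbb E\sum_{k\ne0}|q_{k,L}|^2|\hat\psi_t(k)|^2$. The modes $|k|>K$ contribute at most $Cd_t/K$. For each of the other modes, $|\hat\psi_t(k)|=|\mathbb E[z_i\mid R^i]|+O(\Delta)$. Thus

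$$[\mathcal E/N]\le C_K\big(\log N+o(1)\mathcal H\big)+C\mathcal H/K .$$

Proposition 3, with $\kappa>\theta$, gives $\mathcal H\le C[\mathcal E/N]+C\log N$. Taking $K$ large, and then $N$ large, proves $\mathcal H\lesssim\log N$.

*Removing laziness.* The lazy distribution at time $2t$ is a binomial mixture of $2t+1$ distributions of the original chain. At least half of its weight is on times at most $t$. Forming such a mixture lowers the mean relative entropy by at most $\log(2t+1)$. Hence $H(t)\le2H_{\rm lazy}(2t)+2\log(2t+1)$, which gives eq. (15). $\square$

*Proof of the upper bound.* Start from a bounded distribution, and fix a small $\zeta>0$. By eq. (9), the entropy is at most $N^{1-c\zeta/2}$ after $\lceil\zeta\log N\rceil$ rounds. Truncation changes the distribution by $o(1)$ in TVD and makes Proposition 6 applicable. We restart the clock at this point.

Take $\theta<\Gamma$ and $\kappa\in(\theta,\kappa_0)$. At $n_0=\lceil(\log N)/\theta\rceil$, eq. (15) gives $G_{n_0}\lesssim\log N$. By eq. (9), the entropy tends to zero after $O(\log\log N)$ further rounds. So does the TVD, by Pinsker's inequality. Letting $\zeta\to0$ and $\theta\to\Gamma$ completes the proof. $\square$

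## Surviving clusters, surviving waves

It suffices to find a slow random initial state, since it is a mixture of deterministic ones. Both statistics used below, $\max_yn_y$ and $|m_k|$, depend only on the unlabeled configuration up to rotations.

*The bound $(\log N)/\kappa_0$.* Start with all spheres in cluster $0$, in uniformly random order. This distribution is bounded. We follow the unmodified auxiliary chain, for which eq. (6) holds with high probability by Lemma 1. Let $\mathcal N_t$ be the size of cluster $0$.

For random restarts, a chain removes a sphere from this cluster with probability $\mathcal N_{t-1}/N$. It adds one with a probability between $\mathcal N_{t-1}(1-\varepsilon_t)/(L-1)$ and $C\mathcal N_{t-1}/N$. As long as $\mathcal N_t\ge N^{\epsilon/2}$, the martingale and second-order terms in $\log\mathcal N_t$ are $o(1)$ with high probability. Therefore

$$\log\mathcal N_t\ge\log N-(1-p+o(1))\tau_{0t}-C\sqrt{\tau_{0t}}-o(1).$$

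For sequential restarts, divide each round into $J$ equal blocks. Let $B_j$ count the spheres inserted into cluster $0$ during block $j$. We regard the initial spheres as inserted during the preceding round. Those inserted during the last $J-1$ blocks are present throughout block $j$.

Let $\bar r_j$ be the average of $\min r_t$ over the block, and fix a small $\gamma>0$. The exponential martingale inequality shows that, with high probability, all blocks satisfy

$$B_j\ge(1-\gamma)\,\bar r_j\,\frac pJ\sum_{u=1}^{J-1}B_{j-u}-\log^2N .$$

We always have $\bar r_j\ge c_0$. By Lemma 1, $\bar r_j\ge1-\gamma$ for all but a bounded number of blocks.

Given $\kappa>\kappa_0$, choose $J$ and $\gamma$ so that $(1-\gamma)^2\frac pJ\sum_{u=1}^{J-1}e^{\kappa u/J}>1$. Induction then gives $B_j\gtrsim Ne^{-\kappa j/J}$ as long as this exceeds $\log^3N$. Each exceptional block costs only a constant factor.

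For both rules, the cluster thus contains at least $N^{\epsilon/2}$ spheres after $(1-\epsilon)(\log N)/\kappa_0$ rounds, with high probability. In equilibrium, the largest cluster has size $O(\log N)$ with high probability. The TVD therefore tends to one.

*The bound $(\log N)/(2\lambda)$.* We may assume $2\lambda<\kappa_0$, and we fix $\kappa$ between these two numbers. Choose $\delta$ small compared with $\epsilon$, and then $\gamma$ small compared with $\delta$. Let $T$ be the end of round $n_*=\lceil(1-\epsilon)(\log N)/(2\lambda)\rceil$. Pick a mode $k$ whose rate, in eq. (2) or eq. (3), is less than $\lambda+\gamma$.

The weights of Lemma 4 satisfy

$$\bar a:=\frac1N\sum_j|a_0(j)|\gtrsim e^{-(\lambda+\gamma)n_*}.\tag{20}$$

This is immediate for random restarts. For sequential restarts, Hurwitz's theorem gives a zero $x=e^{z_N/N}$ of $P$, with $z_N$ tending to the chosen solution $z$ of eq. (3). Assigning the value $x^{-t}$ to the life born at time $t$ solves the linear recursion (12) with $\chi=0$, under which $Y_t$ is constant. The initial values are bounded, and the final mean is $x^{-T}\big((e^z-1)/z+o(1)\big)$. Since $e^z\ne1$, eq. (20) follows.

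We now prepare a wave of amplitude $\alpha=N^{-\delta}$. The distribution $\pi$ can be generated by drawing weights $(\vartheta_y)$ uniformly from the simplex, drawing the $y_j$ independently from $\vartheta$, and ordering each cluster uniformly. Instead, draw $y_j$ with probability proportional to

$$\vartheta_y\big(1+\alpha\operatorname{Re}(\bar c_je^{2\pi \mathrm i ky})\big),\qquad |c_j|=1,\quad c_ja_0(j)=|a_0(j)| .$$

The resulting relative entropy is $O(N\alpha^2)$. The modes $k$ and $2k$ of $\vartheta$ have mean square $O(1/N)$. Hence $\mathbb E|Y_0-\bar Y|\lesssim N^{-1/2}$, where $\bar Y=\alpha\bar a/2$. By eq. (20), $\bar Y\sqrt N\to\infty$. After truncation, these properties persist and $f_0\le\exp(N^{1+\gamma}\alpha^2)$.

Let $n_0=\lceil2\log(1/\alpha)/\kappa\rceil$. For $n\le n_*$, Proposition 6, eq. (9) and the monotonicity of the entropy give

$$H_n/N\le N^{C\gamma}\min\big(e^{-2\lambda n},\ \alpha^2e^{-c(n-n_0)^+}\big).$$

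Take $\beta>0$ smaller than both $1-2\lambda/\kappa$ and $c(1-2\lambda/\kappa)/(2\lambda)$. It does not depend on $\gamma$. Use the first bound for $\lambda n\ge(1+\beta)\log(1/\alpha)$, and the second one otherwise. This yields

$$\sum_{n\le n_*}e^{\lambda n}H_n/N\le N^{C\gamma}\alpha^{1+\beta}.\tag{21}$$

Apply Lemma 4 with $\lambda'=\lambda-\gamma$ and $\varphi(x)=(|x-\bar Y|^2+1/N)^{1/2}$. This function has gradient at most one and second derivatives $O(\sqrt N)$. By eqs. (5) and (11), the average of $\mathbb E[\Delta\langle|\psi_t-1|\rangle]$ over round $n$ is at most $C(H_{n-1}+\log N)/N$. Summing eq. (14) and using eq. (21),

$$\mathbb E|m_k(T)-\bar Y|\lesssim N^{-1/2}+N^{C\gamma}\alpha^{1+\beta}e^{-\lambda n_*}=o(\bar Y).$$

Thus $|m_k(T)|\ge\bar Y/2$ with high probability. In equilibrium, $\mathbb E|m_k|^2\lesssim1/N$. The TVD tends to one, and the theorem is proved. $\square$

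## Conclusions

We have proven cutoff for the lifted forward Metropolis algorithm on the lattice, with random and with sequential restarts, under the assumptions of eq. (1). Three lessons follow.

First, the logarithm of the sequential lattice algorithm comes from inheritance. A chain is more likely to end in a large cluster, because passing each sphere uses up one move. For chains uniform over one turn, all $q_k$ vanish and $\Gamma=\kappa_0$. The sequential algorithm is then faster than the random one by a factor that tends to $2$ as $p\to1$ and grows like $\log(1/p)$ as $p\to0$. Small $p$ means that the step is small compared with the mean gap. The coefficient of $N\log N$ thus vanishes in the ECMC limit, but it is positive at every fixed step size.

Second, the chain-length distribution enters only through its Fourier coefficients, and no choice in our class improves on the rate $\kappa_0$. For random restarts with geometric lengths of mean $\mu L$, we have $q_k=1/(1-2\pi \mathrm i k\mu)$. The expected number of moves to cutoff is then smallest at $\mu=1/(2\pi)$, at every density, where it is asymptotic to $LN\log N/(2\pi(1-p))$.

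Third, sequential restarts can also lose by an arbitrarily large factor. Take wrapped Gaussian lengths of mean $\mu L$ and small width $sL$, with $\mu$ the golden mean. Equation (4) gives $\Gamma\le4\pi^2s^2$ for sequential restarts. For random restarts, $1-\operatorname{Re}q_k\gtrsim\min(1,k^{-2}+k^2s^2)$, so that $\Gamma\gtrsim s$.

Our proof does not cover chain-length distributions that vanish on part of the ring, such as uniform ones over less than one turn. Nor does it cover finite steps in the continuum, where no conserved vacancies keep the inactive spheres fixed. We make no claim for these cases.

## References

1. H. Lacoin, *Ann. Inst. H. Poincaré Probab. Stat.* **53** (2017) 1402.
2. D. Schmid and A. Sly, *Mixing times for the TASEP on the circle*, arXiv:2203.11896.
3. S. C. Kapfer and W. Krauth, *Phys. Rev. Lett.* **119** (2017) 240603.
4. Z. Lei and W. Krauth, *EPL* **124** (2018) 20003.
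5. E. P. Bernard, W. Krauth and D. B. Wilson, *Phys. Rev. E* **80** (2009) 056704.
6. F. H. L. Essler and W. Krauth, *Phys. Rev. X* **14** (2024) 041035.
7. B. Massoulié, C. Erignoux, C. Toninelli and W. Krauth, arXiv:2503.10575.
8. A. Eberle, A. Guillin, L. Hahn, F. Lörler and M. Michel, arXiv:2503.04238.
9. E. Subag, *Electron. J. Probab.* **18** (2013) no. 20.
10. M. Bernstein and E. Nestoridi, *Ann. Probab.* **47** (2019) 3303.
11. B. Morris, W. Ning and Y. Peres, *Ann. Appl. Probab.* **24** (2014) 1835.
12. E. Mossel, Y. Peres and A. Sinclair, *Proc. 45th IEEE FOCS* (2004) 572.
13. E. Lubetzky and A. Sly, *J. Amer. Math. Soc.* **29** (2016) 729.
14. I. Gyöngy, *Probab. Theory Relat. Fields* **71** (1986) 501.
15. T. J. Lyons and W. A. Zheng, *Astérisque* **157–158** (1988) 249.
16. D. B. Wilson, *Ann. Appl. Probab.* **14** (2004) 274.
17. K. Khare and H. Zhou, *Ann. Appl. Probab.* **19** (2009) 737.
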